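# How High Can the Optimal Voltages Be in Radial OPF without Voltage Upper Bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exactness results for the second-order cone relaxation of optimal power flow (OPF) often drop the voltage upper bounds and then bound the voltages through the installed generation capacity. We study radial networks whose generators can be switched off at no extra cost. If the loads and the substation price are below an explicit threshold and the voltage lower bounds do not bind, we prove that the relaxation is exact and that the logarithm of the optimal voltage grows at most like the square root of an effective depth, whatever the capacities. For small prices and every sequence of resistances, we construct a line network that attains this growth, including its leading constant. A variant shows that, with two distinct x/r ratios and generators of low power factor, minimizing the loss caused by one arbitrarily small load can produce arbitrarily high voltages.

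## I. INTRODUCTION

The branch flow model [2] leads to a second-order cone relaxation of OPF, which is exact on radial networks when the loads have no upper bounds [3]. Li, Chen, and Low [1] keep the load bounds and remove the voltage upper bounds instead. They prove exactness when reverse flows are limited, and they bound the optimal voltages by those of the lossless model at full generation. In their simulations this bound is loose, and no optimal voltage exceeds that of the substation. This suggests that optimal voltages obey a much better bound than feasible ones.

Later work has not, to our knowledge, supplied such a bound. Gan, Li, Topcu, and Low [4] give a broad exactness condition, still in terms of capacities, and impose the lossless voltage bound as a constraint. Nick et al. [5] treat shunts and current limits through related auxiliary bounds. Dai [6] certifies exactness subtree by subtree. The estimates of [7] and the sensitivity threshold of [8] concern power flow at given injections and do not use optimality.

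Here we determine how far the voltage bound of [1] can be improved. Suppose that generators can be switched off at no extra cost, that the voltage lower bounds do not bind, and that all ratios $x/r$ lie in $[b,a]$. Let $\varepsilon$ measure the loads and the substation price, and let $H_k$ be the effective depth of bus $k$; both are defined in Section II. For small $\varepsilon$, the worst case of the optimal squared voltage $v_k$ is

$$\log\frac{v_k}{v_0}=(1+O(\varepsilon))\,\frac{a-b}{2}\,\varepsilon\sqrt{H_k}+O(\varepsilon).$$

The upper bound holds on every tree, and the lower bound holds for every resistance profile. Thus capacities can be removed from the bound, but depth cannot when $a>b$. Without a substation price we determine the leading constant within a factor of two. Depth does disappear if generators never absorb real power and can keep their power factors away from zero.

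We start from the optimality conditions of [1] and the sign of the voltage multipliers observed there. Identity (12) below is a subtree version of the surplus calculation used to prove revenue adequacy [9]. Our main tool is an exact identity, (13), for the length of the price vector. The construction draws on the folklore fact that $n$ successive orthogonal projections can move a unit vector along a path of length of order $\sqrt n$.

Section II sets up the model, and Section III proves the bounds. Section IV examines particular feeders and the role of the hypotheses.

## II. PROBLEM FORMULATION

### A. Branch flow model for radial networks

The buses $0,\dots,n$ form a tree rooted at the substation $0$, where $v_0$ is fixed. Line $j$ joins bus $j\ge1$ to its parent, which is always denoted by $i$. We write $j\to k$ when $k$ is a child of $j$. Complex numbers are treated as vectors in $\mathbb R^2$ with inner product "$\cdot$".

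TABLE I: Notation.

| Symbol | Meaning |
|---|---|
| $v_j,\ \ell_j$ | squared voltage at bus $j$, squared current on line $j$ |
| $s_j=(p_j,q_j)$ | net load at bus $j$ |
| $z_j=(r_j,x_j),\ t_j=x_j/r_j$ | impedance and ratio of line $j$ |
| $S_j=(P_j,Q_j),\ T_j=S_j-z_j\ell_j$ | power entering and leaving line $j$ |
| $\mathcal P_k,\ R_k$ | lines from $0$ to $k$, and their total resistance |
| $\mathcal D_j$ | bus $j$ together with its descendants |

The power flow equations are

$$s_j=T_j-\sum_{k:j\to k}S_k,\tag{1}$$
$$v_j=v_i-2z_j\cdot S_j+|z_j|^2\ell_j,\tag{2}$$
$$\ell_j=|S_j|^2/v_i.\tag{3}$$

We assume $r_j>0$ and $0<b\le t_j\le a$, and put $\kappa=\sqrt{1+a^2}$, so that $|z_j|\le\kappa r_j$. The *effective depth* of bus $k$ is

$$H_k=\sum_{j\in\mathcal P_k}h_j,\qquad h_j=\frac{r_j}{R_i+R_j}.\tag{4}$$

The first line of a path has $h_j=1$. Every later line has $h_j=\tanh(\frac12\log(R_j/R_i))\le\min\{1,\frac12\log(R_j/R_i)\}$.

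### B. Optimal power flow

Write $s_j=s_j^c-s_j^g$ for consumption minus generation. We impose

$$s_j^c\in X_j,\qquad s_j^g\in G_j,\qquad v_j\ge\underline v,\tag{5}$$

where $X_j,G_j$ are nonempty compact convex sets and $0<\underline v\le v_0$. Let $P_0=\sum_{k:0\to k}P_k$. The problem of [1], including the optional substation cost of its footnote 1, is

**OPF:** $\displaystyle\quad\min\ C_0(P_0)+\sum_{j\ge1}\big(C_j(p_j^g)-f_j(p_j^c)+r_j\ell_j\big)\quad$ s.t. (1)–(3), (5).

The functions $C_j$ and $-f_j$ are finite and convex on $\mathbb R$. We make two standing assumptions.

- **A1.** For $j\ge1$, $0\in G_j$ and $C_j(p^g)\ge C_j(0)$ on $G_j$.
- **A2.** $C_0$ is $c$-Lipschitz, and $|s|\le d_j$ on $X_j$.

Generation that violates A1, such as must-run generation, is counted in $X_j$. Nothing is assumed about the size of $G_j$. Define

$$D_j=\sum_{m\in\mathcal D_j}d_m,\qquad A=\max_k\sum_{j\in\mathcal P_k}\frac{r_jD_j}{\underline v},\qquad \varepsilon=\frac{c+4A}{1-4\kappa A}.$$

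Our upper bounds require

$$\kappa(c+8A)<1,\tag{6}$$

which gives $0\le\kappa\varepsilon<1$. Except in Proposition 6, the constants $K,K_1$, the constants in $O(\cdot)$, and the meaning of "small" depend only on $a$.

## III. OPTIMAL VOLTAGES

### A. Second-order cone relaxation

The relaxation **ROPF** replaces (3) by

$$\ell_j\ge|S_j|^2/v_i.\tag{7}$$

It is *exact* if all its optimal solutions satisfy (3). Leaving out the voltage lower bounds, form the Lagrangian by adding to the objective

$$\sum_j\Big[y_j\cdot\Big(s_j+\sum_{k:j\to k}S_k-T_j\Big)+\omega_j\big(v_j-v_i+2z_j\cdot S_j-|z_j|^2\ell_j\big)+\mu_j\Big(\frac{|S_j|^2}{v_i}-\ell_j\Big)\Big].$$

Here $y_j=(\lambda_j,\theta_j)$ holds the real and reactive prices. Put $\beta_j=\mu_j/v_i\ge0$, $\omega_j'=\omega_j+\beta_j\ell_j$, and $\Delta y_j=y_j-y_i$. The optimality conditions are

$$\Delta y_j=2\beta_jS_j+2\omega_jz_j,\tag{8}$$
$$\beta_jv_i=r_j+y_j\cdot z_j-\omega_j|z_j|^2,\tag{9}$$
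$$\omega_j=\sum_{k:j\to k}\omega_k',\qquad \beta_j(\ell_jv_i-|S_j|^2)=0,\tag{10}$$

together with the device conditions

**(D)** $y_0=(\lambda_0,0)$ with $\lambda_0\in\partial C_0(P_0)$; $s_j^g$ minimizes $C_j(p)-y_j\cdot s$ on $G_j$; and $s_j^c$ minimizes $y_j\cdot s-f_j(p)$ on $X_j$.

By (10), $0\le\omega_j\le\omega_j'$. From (2), (8), and (9),

$$\Delta y_j=2\beta_jT_j+2\omega_j'z_j,\qquad \beta_jv_j=r_j+y_i\cdot z_j+\omega_j'|z_j|^2.\tag{11}$$

*Sufficiency.* By convexity, a feasible point satisfying these conditions is optimal. Suppose also that all $\beta_j>0$. Every optimal solution then satisfies (3) and minimizes the same Lagrangian. It therefore has the same $S_j/v_i$, and by (2) the same $v_j/v_i$. So ROPF is exact, and the optimal voltages of ROPF and OPF are unique.

*Necessity.* Under (6), multipliers exist at every optimal solution whose voltage lower bounds are slack. Such a solution stays optimal when these bounds are replaced by $v>0$, so it suffices to find a Slater point of that problem.

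Enlarge the $d_j$ slightly so that they are positive and $\kappa A<1/8$ still holds. Switch off all generators, take any admissible loads, set $\ell_j=4D_j^2/v_0$, and solve (1) and (2). Since $\sum_{m\in\mathcal D_j}r_mD_m^2\le A\underline vD_j$, we get $|S_j|\le\frac32D_j$, and then $v_j\ge\frac58v_0$. Hence $\ell_jv_i\ge\frac52D_j^2>|S_j|^2$.

In the next two lemmas we assume only $v>0$, (1), (2), and (7)–(10). Define

$$L_j'=\sum_{m\in\mathcal D_j}r_m\ell_m,\qquad L_j=L_j'-r_j\ell_j,\qquad N_j=\sum_{m\in\mathcal D_j}y_m\cdot s_m,$$
$$e_j=2\beta_j(L_j+L_j')+2r_j(\omega_j+\omega_j')\ge0.$$

**Lemma 1.** *For every line $j$,*

$$N_j=y_j\cdot T_j+L_j+\omega_jv_j=y_i\cdot S_j+L_j'+\omega_j'v_i,\tag{12}$$
$$|y_j|^2-|y_i|^2+e_j=4\beta_jN_j.\tag{13}$$

*Proof.* We omit the subscript $j$ on line quantities. By (2) and (8)–(10),

$$\begin{aligned}y_j\cdot T-y_i\cdot S&=2\beta\ell v_i+2\omega z\cdot S-(\beta v_i-r+\omega|z|^2)\ell\\&=r\ell+\omega'v_i-\omega v_j.\end{aligned}$$

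So the last two expressions in (12) agree. By (1) and (10),

$$y_j\cdot T_j+L_j+\omega_jv_j=y_j\cdot s_j+\sum_{k:j\to k}(y_j\cdot S_k+L_k'+\omega_k'v_j).$$

Induction from the leaves gives (12). Next, (8), (11), and (12) give

$$\begin{aligned}|y_j|^2-|y_i|^2&=y_i\cdot(2\beta S+2\omega z)+y_j\cdot(2\beta T+2\omega'z)\\&=4\beta N-2\beta(L+L')+2\omega'(y_j\cdot z-\beta v_i)+2\omega(y_i\cdot z-\beta v_j).\end{aligned}$$

By (9) and (11), the last two terms add up to $2\omega'(\omega|z|^2-r)-2\omega(r+\omega'|z|^2)=-2r(\omega+\omega')$. ∎

Identity (13) limits the sum of the $e_j$ along a path. The next lemma converts this limit into voltage estimates.

**Lemma 2.** *Number a path from the substation as $0,1,\dots,k$. Put $E=\sum_{j=1}^ke_j$ and $W=4\sum_{j=1}^kr_j\beta_j\ell_j/h_j$. Suppose that $|y_j|\le\delta$ on the path, $E\le\delta^2$, and $\kappa\delta<1$. Then $\beta_j>0$ on the path, and for $0\le j<m\le k$,*

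$$\Big|\log\frac{v_m}{v_j}\Big|\le\kappa\delta\sqrt{\frac{8(H_m-H_j)}{1-\kappa\delta}}.\tag{14}$$

*If $\delta$ is small, then with $\bar t=(a+b)/2$,*

$$\sum_{j=1}^k|\Delta y_j|\le(1+O(\delta))\,\delta\sqrt{H_k},\tag{15}$$
$$\log\frac{v_k}{v_0}=-\sum_{j=1}^k(t_j-\bar t)\big(\Delta\theta_j+O(\delta)|\Delta y_j|\big)+O(\delta).\tag{16}$$

*If in addition the path is the whole network, then $E=(1+O(\delta))W$.*

*Proof.* By (11), $\beta_jv_j\ge r_j(1-\kappa\delta)+\beta_j\ell_j|z_j|^2>0$. So (3) holds on the path. We have

$$\omega_j+\omega_j'\ge\beta_j\ell_j+2\sum_{j<m\le k}\beta_m\ell_m,\qquad L_j+L_j'\ge r_j\ell_j+2\sum_{j<m\le k}r_m\ell_m.$$

Exchanging the order of summation gives

$$E\ge\frac W2+2\sum_{m=1}^k\beta_m\ell_m\Big(r_m+2\sum_{j<m}\frac{r_m\beta_j}{\beta_m}\Big),\tag{17}$$

with equality if the path is the whole network. In particular $W\le2\delta^2$.

Define $u_j\ge0$ by $u_j^2=\beta_j\ell_j|z_j|^2/(r_j(1-\kappa\delta))$. Equations (2) and (3) imply $|\sqrt{v_i}-\sqrt{v_j}|\le|z_j|\sqrt{\ell_j}$. Therefore

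$$\big|\sqrt{v_i/v_j}-1\big|\le\frac{u_j}{\sqrt{1+u_j^2}}\le1-e^{-2u_j},$$

where the last step uses $1+u^2+u\sqrt{1+u^2}\le e^{2u}$. Thus $|\log(v_j/v_i)|\le4u_j$. Since $\sum u_j^2/h_j\le\kappa^2W/(4(1-\kappa\delta))$, the Cauchy–Schwarz inequality gives (14).

Now let $\delta$ be small. As $r_j\omega_j'\le\delta^2$, both $\beta_jv_i$ and $\beta_jv_j$ equal $r_j(1+O(\delta))$. Hence $r_m\beta_j/\beta_m=(1+O(\delta))r_jv_m/v_j$. For $1\le j<m$, (14) gives $|\log(v_m/v_j)|\le K\delta\log(eR_m/R_j)$, so

$$\sum_{j<m}r_j\Big|\frac{v_m}{v_j}-1\Big|\le\int_0^{R_m}\big((eR_m/R)^{K\delta}-1\big)\,dR=O(\delta)R_m.$$

The bracket in (17) is therefore $(1+O(\delta))(R_{m-1}+R_m)$, and the right side of (17) is $(1+O(\delta))W$. This proves the last assertion, and it gives $W\le(1+O(\delta))\delta^2$ in general.

For (15), use (8). We have $(2\beta_j|S_j|)^2=(1+O(\delta))4r_j\beta_j\ell_j$ and $\sum\omega_j|z_j|=O(\delta^2)$, and Cauchy–Schwarz applies again.

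Finally, let $F_t(y)=\log(1+\lambda+t\theta)$. Dividing the second equation of (11) by (9) gives

$$\log(v_j/v_i)=F_{t_j}(y_i)-F_{t_j}(y_j)+O(e_j).$$

The increments of $F_{\bar t}$ telescope to $O(\delta)$. On the disc $|y|\le\delta$,

$$\nabla(F_t-F_{\bar t})=\frac{(t-\bar t)\,(-\theta,\ 1+\lambda)}{(1+\lambda+t\theta)(1+\lambda+\bar t\theta)}=(t-\bar t)\big((0,1)+O(\delta)\big).$$

Integrating along each segment $[y_i,y_j]$ proves (16). ∎

### B. Matching lower and upper bounds

We first construct line networks with high optimal voltages, and then show that no radial network is substantially worse.

*1) Line networks:* Here $i=j-1$.

**Theorem 3.** *Let $\rho>0$ be small and let $r_1,\dots,r_n>0$ be arbitrary. There are ratios $t_j\in\{a,b\}$, zero-cost generators whose sets $G_j$ are segments with one end at $0$, and a bound $\underline v=(1-O(\rho))v_0$ such that ROPF is exact, the optimal voltages are unique and exceed $\underline v$, and*

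$$\log\frac{v_n}{v_0}\ge(1-K\rho)\,\frac{a-b}2\,\rho\sqrt{H_n}-K\rho.\tag{18}$$

*This can be achieved in each of the following settings:*

*(i) there is no load, and $C_0(P)=cP$ with $0\le c\le\rho$;*

*(ii) $C_0=0$, the only load is a fixed real load at bus $1$, and $2A\le\rho$.*

The idea is to let the reactive price rise on lines of ratio $b$ and fall on lines of ratio $a$. By (16), each oscillation raises the voltage at first order. By (13), it shortens the price vector only at second order.

*Proof.* Write $H=H_n$. If $H<20^4$, a network with nothing connected and $c=0$ satisfies (18) for $K\ge200a$. Otherwise put

$$\delta=\frac{\rho}{1+K_1(\rho+H^{-1/2})},\qquad\gamma=\frac{\delta}{\sqrt H}.$$

The constant $K_1$ is chosen last, and no constant in Steps 1–4 depends on it.

*Step 1: flows from prices.* Start from $v_n=1$ and $\omega_n=0$. Given $y_i,y_j,v_j$ and $\omega=\omega_j$, define on line $j$

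$$\begin{gathered}\alpha=r+y_j\cdot z-\omega|z|^2,\qquad \omega'=\omega+\frac{|\Delta y/2-\omega z|^2}{\alpha},\qquad \alpha'=r+y_i\cdot z+\omega'|z|^2,\\ \beta=\frac{\alpha'}{v_j},\qquad v_i=\frac\alpha\beta,\qquad S=\frac{\Delta y/2-\omega z}\beta,\qquad\ell=\frac{\omega'-\omega}\beta,\qquad\omega_i=\omega'.\end{gathered}\tag{19}$$

If $\alpha,\alpha'>0$, substitution verifies (2), (3), and (8)–(10), with $\beta>0$. Equation (1) then defines $s$. At the end we multiply $(v,S,\ell,s)$ by a common factor, and divide $\beta$ by it, to obtain the prescribed $v_0$. This leaves $y$, $\omega$, and $e$ unchanged.

*Step 2: choice of prices.* Set $\theta_0=\theta_1=0$ and $t_1=b$. For $j\ge2$, set

$$(\theta_j,t_j)=\begin{cases}(\theta_i+\gamma h_j,\ b)&\text{if }\theta_i\le0,\\(\theta_i-\gamma h_j,\ a)&\text{if }\theta_i>0.\end{cases}$$

Then $|\theta_j|\le\gamma$. Choose $\lambda_n>0$ with $|y_n|=\gamma H^{1/4}\ge20\gamma$.

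We choose $\lambda_{n-1},\dots,\lambda_0$ in turn so that $|y_i|^2=|y_j|^2+e_j$. With $M_j=\omega_j+L_j/v_j$, where $L_0=L_1'$, we maintain

$$\lambda_j>0,\qquad R_jM_j\le\gamma^2,\qquad 0\le|y_j|^2-|y_n|^2\le13\gamma^2(H-H_j).\tag{20}$$

These conditions hold at $j=n$. They imply $|y_j|\le4\delta$ and $\lambda_j\ge\frac12\gamma H^{1/4}\ge10\gamma$.

Assume (20) at $j$ and write $h=h_j$. By (4),

$$\frac r{R_j}=\frac{2h}{1+h},\qquad\frac{R_i}{R_j}=\frac{1-h}{1+h},\qquad\frac{R_i}r=\frac{1-h}{2h}.$$

Try $\lambda_i=\lambda_j+u$ with $|u|\le\gamma h$. Since $r\omega\le rM_j\le2\gamma^2h/(1+h)$, the formulas (19) give $\alpha=r(1+O(\delta))$ and

$$r\beta\ell=r(\omega'-\omega)\le(1+O(\delta))\,\frac{u^2+\gamma^2h^2}4.\tag{21}$$

They also give $v_j/v_i=\alpha'/\alpha=1+O(\gamma h)\le1+h$. Hence

$$M_i=\omega+\frac{L_j}{v_i}+(\omega'-\omega)\Big(1+\frac r\alpha\Big)\le(1+h)M_j+\frac{2\gamma^2h^2}r.$$

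It follows that $R_iM_i\le(1-h)\gamma^2+h(1-h)\gamma^2\le\gamma^2$ and $rM_i\le4\gamma^2h$. Consequently

$$e_j\le(2+O(\delta))\,r(M_i+M_j)\le13\gamma^2h.$$

The function

$$|y_i|^2-|y_j|^2-e_j=2\lambda_ju+(u^2+\theta_i^2-\theta_j^2-e_j)$$

is continuous in $u$, and the term in parentheses has modulus at most $16\gamma^2h$. As $\lambda_j\ge10\gamma$, the function has opposite signs at $u=\pm\gamma h$. Choose a zero. Then (20) holds at $i$, and

$$|u|\le8\gamma^2h/\lambda_j\le16\gamma hH^{-1/4}.\tag{22}$$

*Step 3: setting (i).* By (13), every $N_j$ vanishes, so $y_j\cdot s_j=0$ for all $j$. Let $G_j$ be the segment from $0$ to $-s_j$, and let $c=\lambda_0$. Then (D) holds.

Lemma 2 applies with $4\delta$ in place of $\delta$. For $j\ge2$ we have $-(t_j-\bar t)\Delta\theta_j=\frac{a-b}2\gamma h_j$, and $|\Delta y_j|\le\sqrt2\gamma h_j$ for all $j$. So (16) gives, for every $k\ge1$,

$$\log\frac{v_k}{v_0}\ge(1-O(\delta))\frac{a-b}2\gamma(H_k-1)-O(\delta).\tag{23}$$

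A bound $\underline v=(1-O(\rho))v_0$ is therefore slack. Sufficiency gives optimality, exactness, and uniqueness.

By (21) and (22), $W\le(1+O(\delta))(1+256H^{-1/2})\delta^2$. Since $c^2=|y_n|^2+E=\delta^2H^{-1/2}+(1+O(\delta))W$, we obtain

$$c\le\delta\big(1+O(\rho+H^{-1/2})\big).\tag{24}$$

*Step 4: setting (ii).* Keep $y_1,\dots,y_n$, but apply (19) to line $1$ with $y_0=0$. The price $\lambda_1=|y_1|$ is at least $10\gamma$ and at most the right side of (24). We have $r_1\omega_1'=O(\lambda_1^2)$, $e_1=O(\delta^2)$, and $v_1=(1+O(\delta))v_0$. So Lemma 2 still gives (23).

The real part of $T_1=(y_1/2-\omega_1'z_1)/\beta_1$ is $(1+O(\delta))v_1\lambda_1/(2r_1)$, and its reactive part is nonpositive. Also $Q_2>0$ and $|S_2|\le v_1\gamma h_2/r_2\le v_1\gamma/(2r_1)$. Thus $s_1=T_1-S_2$ satisfies

$$q_1<0,\qquad0<p_1\le(1+O(\delta))\frac{v_0(\lambda_1+\gamma)}{2r_1}.$$

Place at bus $1$ the fixed load $(p_1,0)$ and the capacitor $G_1=\{0\}\times[0,-q_1]$. Define the other $G_j$ as in Step 3. Condition (D) holds because $\theta_1=0$. Moreover, $2A=2r_1p_1/\underline v$ obeys a bound of the form (24).

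Finally, a large $K_1$ gives $c\le\rho$ in (i) and $2A\le\rho$ in (ii). Since $\delta\sqrt H\ge(1-K_1\rho)\rho\sqrt H-K_1\rho$, inequality (23) implies (18). ∎

*2) General radial networks:* We say that the generators have *reactive ratio* $\eta\ge0$ if every $(p,q)\in G_j$ has $p\ge0$ and there is a point $(p,q')\in G_j$ with $|q'|\le\eta p$. Boxes $[0,\bar p]\times[\underline q,\bar q]$ containing $0$, and half-discs centered at $0$, have ratio $0$.

**Lemma 4.** *Assume (6). Every optimal solution of ROPF with $v_j>\underline v$ for all $j\ge1$ satisfies (3), and*

$$\Big|\log\frac{v_k}{v_0}\Big|\le\kappa\varepsilon\sqrt{\frac{8H_k}{1-\kappa\varepsilon}}.\tag{25}$$

*If $\varepsilon$ is small, then*

$$\Big|\log\frac{v_k}{v_0}\Big|\le(1+K\varepsilon)\frac{a-b}2\,\varepsilon\sqrt{H_k}+K\varepsilon.\tag{26}$$

*If $\varepsilon$ is small and the generators have reactive ratio $\eta$, then*

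$$\Big|\log\frac{v_k}{v_0}\Big|\le K\varepsilon\big(1+(a-b)\eta\big).\tag{27}$$

*Proof.* Let $Y=\max_j|y_j|$. By A1 and (D), $y_j\cdot s_j^g\ge0$, so $N_j\le YD_j$. By (9), $\beta_j\le r_j(1+\kappa Y)/\underline v$. Summing (13) along a path gives

$$|y_k|^2+\sum_{j\in\mathcal P_k}e_j\le c^2+4AY(1+\kappa Y).$$

If $Y>c$, take $k$ with $|y_k|=Y$ to get $Y\le c+4A(1+\kappa Y)$. So $Y\le\varepsilon$ in all cases. Since $4A(1+\kappa\varepsilon)=\varepsilon-c$, the right side above is at most $\varepsilon^2$. Lemma 2 therefore applies to every path with $\delta=\varepsilon$. It yields (3) and (25), and (15) and (16) together yield (26).

For (27), put $\Gamma_j=D_j+L_j'+\sum_{m\in\mathcal D_j}p_m^g$. Summing (1) over $\mathcal D_j$ shows that

$$|P_j|\le\Gamma_j\le2(D_j+L_j')-P_j.$$

Along $\mathcal P_k$ we have $\sum\beta_jD_j=O(\varepsilon)$ and $\sum\beta_jL_j'=O(\varepsilon^2)$. By (8), $-\sum\beta_jP_j=\frac12(\lambda_0-\lambda_k)+\sum\omega_jr_j=O(\varepsilon)$. Hence $\sum\beta_j\Gamma_j=O(\varepsilon)$, and so $\sum|\Delta\lambda_j|=O(\varepsilon)$.

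Let $\sigma_j=\operatorname{sign}\theta_j$ and $\eta'=\max\{1,a,\eta\}$. We show by induction from the leaves that $\sigma_jQ_j\le\eta'\Gamma_j$. We may assume $\sigma_j\ne0$. Comparing $s_j^g$ with $(p_j^g,q')$ in (D) gives $\sigma_jq_j\le d_j+\eta p_j^g$. Also $x_j\ell_j\le ar_j\ell_j$. By (1), it remains to show that $\sigma_jQ_m\le\eta'\Gamma_m$ for each child $m$.

If $\sigma_m=\sigma_j$, this is the induction hypothesis. Otherwise $\sigma_j\Delta\theta_m<0$, and (8) gives $\sigma_jQ_m<-\sigma_j\omega_mx_m/\beta_m$. Only the case $\theta_j<0$, $Q_m<0$ needs an argument. In that case (12) gives

$$\omega_m'v_j\le N_m-\lambda_jP_m\le2\varepsilon\Gamma_m.$$

Since $\beta_mv_j\ge r_m/2$, we get $-Q_m\le4a\varepsilon\Gamma_m\le\Gamma_m$. This completes the induction.

With $[u]^+=\max\{u,0\}$, we have

$$|\Delta\theta_j|\le2[\sigma_j\Delta\theta_j]^+-(|\theta_j|-|\theta_i|),\qquad[\sigma_j\Delta\theta_j]^+\le2\eta'\beta_j\Gamma_j+2\omega_jx_j.$$

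As $\theta_0=0$, summation gives $\sum|\Delta\theta_j|=O(\eta'\varepsilon)$. Now (16) proves (27). ∎

Lemma 4 has a hypothesis on the solution. The next theorem replaces it by a condition on the data.

**Theorem 5.** *Assume (6), and let $\Phi_k$ be the right side of any applicable bound among (25)–(27). Suppose that $v_0e^{-\Phi_k}>\underline v$ for all $k\ge1$. Then ROPF is feasible and exact, and every optimal solution satisfies*

$$v_0e^{-\Phi_k}\le v_k\le v_0e^{\Phi_k}.$$

*In particular, adding upper bounds $\bar v_k\ge v_0e^{\Phi_k}$ does not change the optimal solutions.*

*Proof.* Replace $X_j,G_j$ by $\tau X_j,\tau G_j$ for $\tau\in[0,1]$. Lemma 4 holds for every $\tau$ with the same $\Phi_k$.

The pairs consisting of $\tau$ and a feasible point form a closed convex set. This set is bounded, because $\underline v\le v_j=v_i-2z_j\cdot T_j-|z_j|^2\ell_j$ and $z_j\cdot T_j\ge z_j\cdot\sum_{m\in\mathcal D_j}s_m$. At $\tau=0$ the only optimum is $\ell=0$, $v\equiv v_0$, since $P_0$ equals the loss and $c<1$. So the feasible values of $\tau$ form an interval $[0,\tau^*]$. The optimal value is convex and lower semicontinuous on this interval, hence continuous. The optimal pairs therefore form a compact set.

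By Lemma 4, this set is the union of two disjoint closed parts. In the first, some voltage lower bound binds. In the second, $|\log(v_k/v_0)|\le\Phi_k$ for all $k$. The optimal set for each $\tau$ is convex, so it lies in one part. The two parts thus project to disjoint closed sets covering $[0,\tau^*]$. The second projection contains $0$, so the first part is empty.

If $\tau^*<1$, move an optimal point at $\tau^*$ slightly toward the Slater point of Section III-A, which has $\tau=1$. The lower bounds remain slack, contradicting the maximality of $\tau^*$. Hence $\tau^*=1$, and Lemma 4 completes the proof. ∎

In setting (i) of Theorem 3 we have $\varepsilon\le\rho$, so (18) and (26) agree up to their error terms. In setting (ii) we have $\varepsilon\le2\rho(1+O(\rho))$, so their leading terms differ by at most a factor of two.

## IV. CASE STUDY

### A. Two feeders

*Capacitors and induction generators.* Take $a>b$ and $R_j=3^{j-1}r_1$ in setting (ii), with $n$ large. Then $h_j=1/2$ for $j\ge2$ and $H_n=(n+1)/2$. The price $\theta_j$ is $0$ at odd buses and $\gamma/2$ at even buses $j\ge2$.

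For $j\ge2$ we have $\omega_j'x_j=O(\gamma^2)$, so the reactive parts of $S_j$ and $T_j$ have the sign of $\Delta\theta_j$. Together with $y_j\cdot s_j^g=0$, this identifies the devices:

- At odd buses, $p_j^g=0$ and $q_j^g>0$. These are adjustable capacitors.
- At even buses, $p_j^g>0$ and $q_j^g<0$. These generators absorb reactive power at a fixed power factor, as in a simple model of an induction generator.

The objective is the line loss alone. With all devices off, the single load can be served with every voltage equal to $(1+O(\rho))v_0$. Yet the loss-minimizing dispatch has $v_n/v_0\to\infty$ as $n\to\infty$, with $\log(v_n/v_0)$ at least of order $(a-b)\rho\sqrt n$.

The generators satisfy $|q_j^g|/p_j^g=\lambda_j/\theta_j\le8\sqrt{H_n}$. So the linear dependence on $\eta$ in (27) cannot be improved.

*Equal resistances.* If all $r_j$ are equal, then $H_n=\sum_{j\le n}(2j-1)^{-1}=\frac12\log n+O(1)$. The leading term in (18) is then $(a-b)\rho\sqrt{(\log n)/8}$, so the optimal voltage is still unbounded when $a>b$. For this and other resistance profiles, some devices in the construction may absorb real power.

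**Remark 1.** *For fixed resistances, all capacities in Theorem 3 tend to zero with $\rho$. The examples then satisfy the exactness condition of [1, Theorem 4]. Assuming that condition therefore does not improve the coefficient $(a-b)/2$ in (26).*

### B. Outside the sufficient condition

For networks without loads, (6) reads $c<1/\kappa$, and (25) gives $v_k/v_0\le e^{O(\sqrt n)}$ for fixed $c$. This price threshold is sharp.

**Proposition 6.** *Let $c>1/\kappa$. There is $\nu>0$ such that, for all large $n$, some line network with $n$ lines has unique optimal voltages, slack voltage lower bounds, and $v_n\ge e^{\nu n}v_0$. It has no loads, zero-cost generators satisfying A1, all $t_j=a$, and $C_0(P)=cP$.*

*Proof.* Constants here may depend on $a$ and $c$, but not on $n$. Let $U(y)=1+\lambda+a\theta$. The circle $|y|=c$ crosses the line $U=0$ transversally. Hence, for a fixed small $\chi>0$, the spiral $\varphi(\tau)=ce^{-\chi\tau}(\cos\tau,\sin\tau)$ first meets this line at some $\tau^*>0$, also transversally. On $[0,\tau^*]$, $U(\varphi(\tau))$ lies between two positive multiples of $\tau^*-\tau$.

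Put $y_j=\varphi(\tau^*-\tau^*(1-\xi)^j)$ with $0<\xi\le1/2$. Then $|y_i|^2-|y_j|^2$ is at least a constant times $\xi(1-\xi)^j$, while $|\Delta y_j|^2/U(y_j)=O(\xi^2(1-\xi)^j)$. Fix $\xi$ so small that the first quantity exceeds the second for all $j$.

Apply (19) with $r_j=\Lambda^j$, and let $\Lambda\to\infty$ with $n$ fixed. Backward induction shows that $\alpha,\alpha'>0$ for large $\Lambda$, and that

$$r_j\omega_j\to0,\qquad r_j\omega_j'\to\frac{|\Delta y_j|^2}{4U(y_j)},\qquad\beta_jS_{j+1}\to0,$$

where $S_{n+1}=0$. By (1) and (11),

$$4\beta_j\,y_j\cdot s_j\to|y_j|^2-|y_i|^2+\frac{|\Delta y_j|^2}{U(y_j)}<0.$$

For large $\Lambda$, condition (D) thus holds with $G_j$ the segment from $0$ to $-s_j$. Take $\underline v$ below all the voltages. Sufficiency gives optimality and uniqueness. Finally $v_j/v_i=\alpha'/\alpha\ge U(y_i)/U(y_j)$. So $v_n/v_0\ge U(y_0)/U(y_n)$, which is at least a constant times $(1-\xi)^{-n}$. ∎

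**Remark 2.** *Lemma 4 fails if the voltage lower bounds may bind. Take a line $0$–$1$–$2$ with a common ratio and $\underline v=v_0$. Put a small load $dz_1/|z_1|$ at bus $1$, and let $G_2$ be a sufficiently long segment in the same direction. The dispatch with $T_1=0$ is feasible. At every feasible point, $v_1\ge v_0$ forces $z_1\cdot T_1\le0$, and hence $v_2\ge v_0+2|z_2|d$. This is unbounded as $|z_2|\to\infty$, while $\varepsilon$ is fixed and $H_2\le2$.*

## V. CONCLUSION

When generators can be switched off at no extra cost, condition (6) holds, and the voltage lower bounds are slack, the optimal voltages of radial OPF can be bounded without reference to installed capacity. For small loads and prices and unequal ratios, the logarithm of the worst-case voltage grows like the square root of the effective depth. A bound on the generators' reactive ratio removes this growth. The leading constant is sharp when a substation price is allowed; for pure loss minimization a factor of two remains open.

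## REFERENCES

[1] N. Li, L. Chen, and S. H. Low, "Exact convex relaxation of OPF for radial networks using branch flow model," in *Proc. IEEE SmartGridComm*, 2012.

[2] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Delivery*, vol. 4, no. 1, pp. 725–734, 1989.

[3] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification (Parts I, II)," arXiv:1204.4865, 2012.

[4] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," arXiv:1311.7170, 2013.

[5] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of optimal power flow in radial distribution networks including transverse components," arXiv:1605.01964, 2016.

[6] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

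[7] S. Bolognani and S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Systems*, vol. 31, no. 1, pp. 163–172, 2016.

[8] M. Mešter, "An exact componentwise voltage-monotonicity threshold for radial distribution networks," arXiv:2609.18988, 2026.

[9] M. Ndrio, A. Winnicki, and S. Bose, "Pricing economic dispatch with AC power flow via local multipliers and conic relaxation," arXiv:1910.10673, 2021.
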